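\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sinc}{sinc}

\title{The Self-Adaptive Tseng Method Need Not Terminate for Smooth Monotone Operators in Hilbert Spaces:\\ A Sharp Tolerance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Liu and Yang showed that a self-adaptive stepsize can replace the linesearch in Tseng's method for uniformly continuous quasimonotone variational inequalities with a dual solution. We study how far their termination guarantee extends. Suppose that a dual solution exists, that $F$ is continuous, and that $\|F(z)-F(w)\|\le M\|z-w\|+\eta$ for all $z$ and all feasible $w$. Then the method meets every tolerance $\epsilon>\eta/\mu$, where $\mu$ is the parameter of the stepsize rule. Our main result is that this threshold is sharp in infinite dimensions, even for monotone, $C^\infty$, sequentially weakly continuous operators. Given $\epsilon<\eta/\mu$ and any distribution of the starting point, initial stepsize and summable increments, we construct such a problem on which, with any prescribed probability below one, the method never stops and no weak cluster point is a solution. The linesearch method always stops on the same problem. We also show that, for a concave non-Lipschitz modulus of uniform continuity $\omega$ that grows linearly at infinity, the worst case of the best residual in $N$ iterations has order $\omega(N^{-1/2})$, already for monotone operators on $\mathbb R^3$.
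\end{abstract}

\section{Introduction}\label{sec1}

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F:H\to H$. The variational inequality $VI(C,F)$ and its dual have the solution sets
\begin{align*}
S&=\{u\in C:\langle F(u),w-u\rangle\ge0\ \ \forall w\in C\},\\
S_D&=\{u\in C:\langle F(w),w-u\rangle\ge0\ \ \forall w\in C\}.
\end{align*}
Continuity of $F$ gives $S_D\subseteq S$, with equality if $F$ is also monotone.

Tseng's variant \cite{tseng} of the extragradient method \cite{kor} computes
\begin{equation}\label{tseng}
\begin{cases}
w_n=P_C(z_n-\lambda_nF(z_n)),\\
z_{n+1}=w_n+\lambda_n(F(z_n)-F(w_n)).
\end{cases}
\end{equation}
Without Lipschitz continuity, the traditional way to select the stepsize is a linesearch \cite{iusem,tseng,thong}. Given $\bar\lambda>0$ and $l,\mu\in(0,1)$, one takes for $\lambda_n$ the largest $\lambda\in\{\bar\lambda,\bar\lambda l,\bar\lambda l^2,\dots\}$ such that
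\begin{equation}\label{armijo}
\lambda\|F(z_n)-F(w)\|\le\mu\|z_n-w\|,\qquad w=P_C(z_n-\lambda F(z_n)).
\end{equation}
For Lipschitz operators, Liu and Yang \cite{liuyang} avoided the trial steps by setting
\begin{equation}\label{rule}
\lambda_{n+1}=\min\left\{\frac{\mu\|z_n-w_n\|}{\|F(z_n)-F(w_n)\|},\ \lambda_n+\xi_n\right\},\qquad \xi_n\ge0,\quad\sum_n\xi_n<\infty,
\end{equation}
where the quotient is read as $+\infty$ if its denominator vanishes.

Wang, Liu and Yang \cite{wly} found that \eqref{rule} still works for uniformly continuous quasimonotone operators with $S_D\ne\emptyset$, although $\lambda_n$ may tend to zero. The residual
\[
E_n=\|z_n-w_n\|/\lambda_n
\]
falls below every positive tolerance \cite[Remark 4.2]{wly}. If $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous, then some weak cluster point of $\{z_n\}$ is a dual solution or a zero of $F$ \cite[Lemma 4.4]{wly}. Both statements hold in every Hilbert space. Other recent adaptive methods treat locally Lipschitz operators, with backtracking \cite{shen} or without it \cite{malitsky,ou}, and generalized-smooth operators \cite{chu}. One may therefore ask whether \eqref{rule} needs uniform continuity at all, provided that $F$ is smooth and grows at most linearly.

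We show that it does. By Vanderbei's lemma \cite{vanderbei}, on which \cite{wly} relies, uniform continuity means that for every $\eta>0$ there is an $M$ with
\begin{equation}\label{van}
\|F(z)-F(w)\|\le M\|z-w\|+\eta .
\end{equation}
We assume \eqref{van} for a single pair $(M,\eta)$ and for $z\in H$, $w\in C$.
\begin{itemize}
\item If $F$ is continuous and $S_D\neq\emptyset$, every tolerance $\epsilon>\eta/\mu$ is met (Theorem \ref{upper}). This is a quantitative form of the argument in \cite{wly}.
\item If $\epsilon<\eta/\mu$, both conclusions of \cite{wly} quoted above can fail in infinite dimensions, with $C$ a ball and $F$ monotone, $C^\infty$ and sequentially weakly continuous (Theorem \ref{main}). The operator depends only on the distribution of $(z_1,\lambda_1,\{\xi_n\})$, and the probability of failure can be made arbitrarily close to one. So randomizing these data does not help.
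\item On that same problem, the linesearch \eqref{armijo} meets every positive tolerance, from every starting point and for all parameters (Theorem \ref{ls}).
\item For uniformly continuous operators, the rate in Theorem \ref{upper} is sharp on $\mathbb R^3$ for every concave non-Lipschitz modulus that grows linearly at infinity, whatever the increments are (Theorem \ref{rate}).
\end{itemize}
To our knowledge, no failure of \eqref{rule} of this kind has been reported. The construction uses two familiar facts: the flow of a skew operator need not converge, and a stepsize rule can jam at a kink, as in Wolfe's example for steepest descent \cite{wolfe}. A smooth operator cannot jam the method permanently. We let a travelling wave graze infinitely many smooth obstacles, each of which holds it until almost all the remaining increments have been spent.

For H\"older operators, rates for extragradient-type methods with other stepsizes are given in \cite{danglan,yoon,zhang}. A slow rotation was used for lower bounds in the Lipschitz case in \cite{golowich}. Theorem \ref{rate} adds to that rotation a coordinate that keeps the self-adaptive stepsize from recovering.

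Section \ref{sec2} collects the tools, and Section \ref{sec3} describes the method and the operator. Section \ref{sec4} proves the threshold and the comparison with the linesearch. Section \ref{sec5} contains the three-dimensional examples, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection, and $J$ for the rotation of $\mathbb R^2$ through a right angle.

\begin{definition}
We call $F:H\to H$
\\ (i) \emph{monotone} if $\langle F(z)-F(w),z-w\rangle\ge0$ for all $z,w$;
\\ (ii) \emph{quasimonotone} if $\langle F(w),z-w\rangle>0$ implies $\langle F(z),z-w\rangle\ge0$;
\\ (iii) \emph{sequentially weakly continuous} if $z_n\rightharpoonup z$ implies $F(z_n)\rightharpoonup F(z)$.
\end{definition}

\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We allow $\omega(0)>0$.
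\end{definition}

By concavity, $t/\omega(t)$ is nondecreasing and $\omega(t)\le\omega(1)(1+t)$. The next identity is the usual starting point for the analysis of \eqref{tseng}; see \cite{tseng}.

\begin{lemma}\label{basic}
In \eqref{tseng}, put $\nu_n=(z_n-w_n)/\lambda_n-F(z_n)$. Then $\nu_n$ lies in the normal cone of $C$ at $w_n$, we have $z_{n+1}=z_n-\lambda_n(F(w_n)+\nu_n)$, and for every $u\in H$,
\begin{align*}
\|z_{n+1}-u\|^2={}&\|z_n-u\|^2-\|z_n-w_n\|^2+\lambda_n^2\|F(z_n)-F(w_n)\|^2\\
&-2\lambda_n\langle F(w_n)+\nu_n,w_n-u\rangle .
\end{align*}
The inner product is nonnegative if $u\in S_D$.
\end{lemma}

\begin{proof}
The first claim is the characterization of $P_C$, and the second is a rearrangement of \eqref{tseng}. For the identity, expand $\|z_{n+1}-u\|^2$ and $\|z_n-u\|^2$ around $w_n$. The last claim follows from the definitions of $S_D$ and of the normal cone.
\end{proof}

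Let $PW$ be the Paley--Wiener space of real functions in $L^2(\mathbb R)$ whose Fourier transform is supported in $[-\pi,\pi]$. Put $\sinc t=\sin(\pi t)/(\pi t)$ and $e_s=\sinc(\cdot-s)$. The following facts are standard.

\begin{lemma}[{\cite[Chapter 2]{young}}]\label{pw}
The space $PW$ is a Hilbert space with orthonormal basis $\{e_k\}_{k\in\mathbb Z}$. Every $x\in PW$ is real analytic, tends to zero at infinity, and satisfies $x(s)=\langle x,e_s\rangle$ for $s\in\mathbb R$. Differentiation is a skew-adjoint operator on $PW$ of norm $\pi$.
\end{lemma}

Plancherel's identity gives $\|e_s\|=1$ and $\|e_s'\|=g$, where $g:=\pi/\sqrt3<2$.

\section{The Method and the Proposed Operator}\label{sec3}

The standing assumptions of \cite{wly} are as follows.
\begin{description}
\item[(A1)] $S_D\ne\emptyset$.
\item[(A2)] $F$ is quasimonotone.
\item[(A3)] $F$ is uniformly continuous on $H$.
\item[(A4)] $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous.
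\end{description}
For a modulus $\omega$, we consider the following substitute for (A3).
\begin{description}
\item[(A3$_\omega$)] $F$ is continuous, and $\|F(z)-F(w)\|\le\omega(\|z-w\|)$ for all $z\in H$ and $w\in C$.
\end{description}
Taking the infimum of the bounds \eqref{van} shows that (A3) implies (A3$_\omega$) for some modulus with $\omega(0)=0$.

\begin{algo}[\cite{liuyang,wly}]\label{alg}
\ \\
\emph{Step 0.} Fix $\epsilon>0$ and $\mu\in(0,1)$. The \emph{data} are $z_1\in H$, $\lambda_1>0$ and a nonnegative summable sequence $\{\xi_n\}$. Set $n=1$.\\
\emph{Step 1.} Form $w_n$ as in \eqref{tseng}, and stop if $E_n\le\epsilon$.\\
\emph{Step 2.} Form $z_{n+1}$ by \eqref{tseng} and $\lambda_{n+1}$ by \eqref{rule}. Increase $n$ and repeat Step 1.
\end{algo}

The \emph{run} is the infinite sequence obtained by ignoring the stopping test. It is defined for every map $F$, and its stepsizes are positive. We use the elapsed time and the remaining stepsize budget,
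\[
t_n=\sum_{j<n}\lambda_j,\qquad \Lambda_n=\lambda_n+\sum_{j\ge n}\xi_j .
\]
By \eqref{rule},
\begin{equation}\label{budget}
\lambda_n\le\Lambda_n,\qquad \Lambda_n-\Lambda_{n+1}\ge\max\{0,\lambda_n-\lambda_{n+1}\}.
\end{equation}

\begin{remark}\label{scale}
Let $c,R>0$ and $p\in H$, and put $\widetilde F(z)=cF(p+z/R)$ and $\widetilde C=R(C-p)$. The substitution $(z_n,\lambda_n,\xi_n)\mapsto(p+z_n/R,\,c\lambda_n/R,\,c\xi_n/R)$ turns a run for $VI(\widetilde C,\widetilde F)$ into a run for $VI(C,F)$ and divides $E_n$ by $c$. The same is true of the linesearch method, with $\bar\lambda$ replaced by $c\bar\lambda/R$.
\end{remark}

We now define the \emph{model problem}. Let $H=PW\times\mathbb R^2$ and $C=\{z:\|z\|\le6/5\}$. We identify $e_s$ with $(e_s,0)$. For $z=(x,y)$, we write
\[
z[s]=x(s)=\langle z,e_s\rangle,\qquad Az=(x',Jy),\qquad U_t=e^{-tA}.
\]
The operator $A$ is skew-adjoint and injective, and $\|A\|=\pi$. The isometry $U_t$ translates $x$ and rotates $y$. In particular, $(U_tz)[s]=z[s-t]$ and $U_te_s=e_{s+t}$.

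Fix $\epsilon_0\in(0,g)$, $\eta_0\in(\mu g,2]$ and $q\in(\mu g/\eta_0,1)$. We have $Ae_s\perp e_s$, $\|Ae_s\|=g$ and $\langle A^2e_s,e_s\rangle=-g^2$. By continuity and invariance under $U_t$, we can fix $\sigma\in(0,10^{-3}]$ such that, whenever $s\in\mathbb R$ and $\|v-e_s\|\le12\sqrt\sigma$,
\begin{gather}
\|Av+\tau e_s\|>\epsilon_0\quad\text{for all }\tau\in\mathbb R,\label{ca}\\
|\langle Av,e_s\rangle|<\eta_0,\qquad\langle A^2v,e_s\rangle<0,\label{cb}\\
0<\mu\|Av\|\le q\,(\eta_0-\sigma\|A^2v\|).\label{cc}
\end{gather}
We shall also use the implication
\begin{equation}\label{loc}
\|v-e_t\|\le46\sigma,\quad v[s]\ge1-15\sigma\quad\Longrightarrow\quad\|v-e_s\|\le12\sqrt\sigma,\quad|s-t|<\tfrac14 .
\end{equation}
Indeed, $\|v-e_s\|^2\le(1+46\sigma)^2-2(1-15\sigma)+1\le144\sigma$. Moreover $\sinc(s-t)\ge1-61\sigma>0.91$, whereas $\sinc\tau<0.91$ for $|\tau|\ge1/4$.

For $k\ge1$, put
\[
b_k=1-3\sigma+2^{1-k}\sigma,\qquad\delta_k=(1-q)4^{-k}\sigma^2 .
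\]
Borel functions $\phi_k:\mathbb R\to[0,\eta_0]$ are \emph{admissible} if $\phi_k=0$ on $(-\infty,b_k]$ for each $k$. They define
\begin{equation}\label{op}
F(z)=Az+G(z),\qquad G(z)=\sum_{k\ge1}\phi_k(z[k])\,e_k .
\end{equation}
The sum is finite at each $z$. A point $z\in C$ has $z[k]>0.9$ for at most one integer $k$. Hence at most one term is nonzero on $C$, and $\|F\|\le6$ there.

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The final operator will use
\begin{equation}\label{ramp}
\phi_k(\tau)=\eta_0\,\psi\big((\tau-b_k)/\rho_k\big),\qquad0<\rho_k\le1/k .
\end{equation}
Only the widths $\rho_k$ remain to be chosen. Finally, with $p=(e_0,(\sigma,0))$, we consider data satisfying
\begin{equation}\label{init}
\|z_1-p\|\le\sigma/2,\qquad\Lambda_1\le\delta_1 .
\end{equation}

\section{Termination Analysis}\label{sec4}

The first lemma concerns a general problem. It is a version of \cite[Lemma 4.2]{wly} with a constant that is uniform over the class of operators.

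\begin{lemma}\label{sumsq}
Assume (A1) and (A3$_\omega$), and let $\|z_1-u\|\le D$ for some $u\in S_D$. Then the run satisfies $\sum_n\|z_n-w_n\|^2\le K^2$, where $K>0$ depends only on $\omega$, $\mu$, $\Lambda_1$ and $D$.
\end{lemma}

\begin{proof}
Put $d_n=\|z_n-u\|$. Since $u\in S$, we have $u=P_C(u-\lambda_nF(u))$, so $\|w_n-u\|\le d_n+\Lambda_1\omega(d_n)$. Comparing $F(z_n)$ and $F(w_n)$ with $F(u)$ gives
\[
\|F(z_n)-F(w_n)\|^2\le B(1+d_n^2),
\]
where $B$ depends only on $\omega(1)$ and $\Lambda_1$.

Let $I$ be the set of $n$ with $\lambda_n\|F(z_n)-F(w_n)\|>\sqrt\mu\,\|z_n-w_n\|$. For $n\in I$ we have $\lambda_{n+1}\le\sqrt\mu\,\lambda_n$, so \eqref{budget} gives $\sum_{n\in I}\lambda_n\le\Lambda_1/(1-\sqrt\mu)$. Put $\tau_n=B\lambda_n^2$ for $n\in I$ and $\tau_n=0$ otherwise. By Lemma \ref{basic},
\[
1+d_{n+1}^2\le(1+\tau_n)(1+d_n^2)-(1-\mu)\|z_n-w_n\|^2 .
\]
Therefore $(1-\mu)\sum_n\|z_n-w_n\|^2\le(1+D^2)\exp\big(B\Lambda_1^2/(1-\sqrt\mu)\big)$.
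\end{proof}

The next three lemmas concern the model problem.

\begin{lemma}\label{props}
The operator given by \eqref{op} and \eqref{ramp} is monotone, $C^\infty$ and sequentially weakly continuous. Moreover $S=S_D=\{0\}$, and
\[
\|F(z)-F(w)\|\le151\|z-w\|+\eta_0\qquad(z\in H,\ w\in C).
\]
\end{lemma}

\begin{proof}
Monotonicity holds because $A$ is skew and each $\phi_k$ is nondecreasing. On the ball of radius $1/4$ about a point $z$, only the finitely many $k$ with $z[k]>1/2$ contribute to $G$. Thus $F$ is $C^\infty$, and in particular locally Lipschitz. Since $b_k>0.99$,
\begin{equation}\label{Gb}
\|G(z)\|\le3\|z\|,\qquad\|G(z)\|\le2\langle G(z),z\rangle .
\end{equation}
If $z_n\rightharpoonup z$, then $G(z_n)$ is bounded and converges to $G(z)$ coordinatewise, hence weakly.

Clearly $0\in S=S_D$. If $z\in S$, then $F(z)+\tau z=0$ for some $\tau\ge0$. Pairing with $z$ and using \eqref{Gb} gives $G(z)=\tau z=0$. Hence $Az=0$ and $z=0$.

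Let $w\in C$. If $\|z-w\|\le1/20$, then $\phi_k(z[k])\ne\phi_k(w[k])$ forces $w[k]>0.9$. This happens for at most one $k$, so $\|G(z)-G(w)\|\le\eta_0$. If $\|z-w\|>1/20$, then
\[
\|G(z)-G(w)\|\le3\|z-w\|+6\|w\|\le147\|z-w\| .
\]
Adding the contribution of $A$ completes the proof.
\end{proof}

While the squared stepsizes have a small sum, the iterates follow the travelling wave $e_t$. To prove this, we compare the displacement caused by $G$ with the height of the wave. These are
\[
a_j=\lambda_j\|G(w_j)\|,\qquad h_j=\sup_{s\in\mathbb R}z_j[s].
\]
We say that $k$ is \emph{active} at step $j$ if $\max\{z_j[k],w_j[k]\}>b_k$.

\begin{lemma}\label{track}
Let $\{\phi_k\}$ be admissible, let \eqref{init} hold, and suppose that $\sum_{j\le n}\lambda_j^2\le\sigma^2$. Then $\sum_{j\le n}a_j\le35\sigma$, and the following hold for each $j\le n$.
\\ \emph{(i)} The points $z_j,w_j,z_{j+1}$ are within $46\sigma$ of $e_{t_j}$ and within $12\lambda_j$ of each other. Also $w_j=z_j-\lambda_jF(z_j)$, and
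\begin{equation}\label{rec}
\|z_{j+1}-U_{\lambda_j}z_j+\lambda_jG(w_j)\|\le25\lambda_j^2 .
\end{equation}
\emph{(ii)} If $k$ is active at step $j$, then $|t_j-k|<1/4$.
\\ \emph{(iii)} $E_j=\|F(z_j)\|>\epsilon_0$.
\\ \emph{(iv)} If $a_j=0$, then $h_{j+1}\ge h_j-25\lambda_j^2$. If $a_j>0$, then $h_{j+1}\ge b_k-12\lambda_j$ for the active $k$.
\end{lemma}

\begin{proof}
We show by induction that $\|z_j-e_{t_j}\|\le40\sigma$. For $j=1$, this distance is at most $2\sigma$. Assume the bound up to an index $j\le n$.

Since $\lambda_j\le\sigma$ and $\|F\|\le6$ on $C$, the point $z_j-\lambda_jF(z_j)$ is within $46\sigma$ of $e_{t_j}$. It therefore lies in $C$ and equals $w_j$. Consequently
\[
z_{j+1}=z_j-\lambda_jF(w_j)=z_j-\lambda_jAz_j+\lambda_j^2AF(z_j)-\lambda_jG(w_j).
\]
Together with $\|U_\lambda z-z+\lambda Az\|\le\lambda^2\pi^2\|z\|/2$, this gives (i).

Statement (ii) follows from \eqref{loc}. For (iii), apply \eqref{ca} with $s=t_j$ if $G(z_j)=0$. Otherwise apply it with $s$ equal to the active index, as \eqref{loc} permits.

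If $a_j=0$, then \eqref{rec} gives $|h_{j+1}-h_j|\le25\lambda_j^2$. If $a_j>0$, then $\lambda_jG(w_j)=a_je_k$ with $w_j[k]>b_k$, so
\begin{equation}\label{hlow}
h_{j+1}\ge z_{j+1}[k]\ge b_k-12\lambda_j\ge1-15\sigma .
\end{equation}
This proves (iv). In the second case, choose $s$ with $z_{j+1}[s]=h_{j+1}$. By \eqref{loc}, $\|e_k-e_s\|\le24\sqrt\sigma\le1$, so $\langle e_k,e_s\rangle\ge1/2$. Evaluating the vector in \eqref{rec} at $s$ gives
\[
h_{j+1}\le h_j-\tfrac12a_j+25\lambda_j^2 .
\]
This inequality thus holds in both cases, and also at all earlier steps. Sum it up to the last index $i\le j$ with $a_i>0$, if there is one. From $h_1\le1+2\sigma$ and \eqref{hlow},
\[
\sum_{i\le j}a_i\le34\sigma+50\sigma^2\le35\sigma .
\]
Now \eqref{rec} yields $\|z_{j+1}-e_{t_{j+1}}\|\le2\sigma+35\sigma+25\sigma^2\le40\sigma$, which completes the induction.
\end{proof}

We say that a run has property $(P_k)$ if
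\[
t_n\le k-\tfrac12\quad\text{and}\quad\Lambda_n\le\delta_k\qquad\text{for some }n .
\]
In that case $\Lambda_j\le\delta_k$ whenever $t_j\ge k-1/2$, and so
\begin{equation}\label{window}
\sum_{j:\ k-1/2\le t_j<k+1/2}\lambda_j^2\le\delta_k(1+\delta_k)\le2\delta_k .
\end{equation}
Condition \eqref{init} implies $(P_1)$. Under \eqref{init} and $(P_1),\dots,(P_k)$,
\begin{equation}\label{total}
\sum_{j:\ t_j<k+1/2}\lambda_j^2\le\delta_1+2\sum_{i\ge1}\delta_i\le\sigma^2 ,
\end{equation}
so Lemma \ref{track} applies to all these steps. The key fact is that a discontinuous obstacle exhausts the budget.

\begin{lemma}\label{jam}
Let $\{\phi_i\}$ be admissible, and suppose that $\phi_k=\eta_0\mathbf 1_{(b_k,\infty)}$ for a given $k$. A run satisfying \eqref{init} and $(P_1),\dots,(P_k)$ also satisfies $(P_{k+1})$.
\end{lemma}

\begin{proof}
It suffices to show that $t_n<k+1/2$ for all $n$, since then $\lambda_n\to0$ and $\Lambda_n\to0$. Suppose not. Let $m$ and $N$ be the first indices with $t_m\ge k-1/2$ and $t_N\ge k+1/2$. Then $t_m\le k-1/2+\sigma$ and $\Lambda_m\le\delta_k$. By Lemma \ref{track}(ii), $z_m[k]\le b_k$, and no index other than $k$ is active for $m\le j<N$.

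\textbf{Step 1.} We claim that $z_j[k]\le b_k$ for $m\le j\le N$. Otherwise $z_j[k]\le b_k<z_{j+1}[k]$ for some $j\in[m,N)$. Then $G(z_j)=0$. By Lemma \ref{track}(i) and \eqref{loc}, both $z_j$ and $w_j$ satisfy \eqref{cb} with $s=k$. If $w_j[k]\le b_k$, then
\[
z_{j+1}[k]=w_j[k]+\lambda_j^2\langle A^2z_j,e_k\rangle<b_k .
\]
If $w_j[k]>b_k$, then
\[
z_{j+1}[k]=z_j[k]-\lambda_j\big(\langle Aw_j,e_k\rangle+\eta_0\big)<b_k .
\]
Either case is a contradiction.

\textbf{Step 2.} We show that the obstacle can move the wave only slightly. If $m\le j<N$ and $a_j>0$, then Step 1 gives
\[
z_j-w_j=\lambda_jAz_j,\qquad F(z_j)-F(w_j)=\lambda_jA^2z_j-\eta_0e_k .
\]
By \eqref{rule} and \eqref{cc}, $\lambda_{j+1}\le q\lambda_j$. Hence \eqref{budget} gives $\sum_{m\le j<N}a_j\le2\delta_k/(1-q)$. With \eqref{rec} and \eqref{window}, we obtain
\begin{equation}\label{free}
\|z_j-U_{t_j-t_m}z_m\|\le\frac{52\,\delta_k}{1-q}\qquad(m\le j\le N).
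\end{equation}

\textbf{Step 3.} We show that $h_m\ge b_k+2^{-k}\sigma$. If $a_j=0$ for all $j<m$, then Lemma \ref{track}(iv) gives
\[
h_m\ge1-\sigma/2-25\sigma^2\ge b_1+\sigma .
\]
Otherwise let $j<m$ be the last index with $a_j>0$, and let $i$ be active at that step. Then $|t_j-i|<1/4$, so $i\le k-1$. By Lemma \ref{track}(iv) and \eqref{window},
\[
h_m\ge b_i-12\delta_i-50\sum_{i'\ge i}\delta_{i'}\ge b_i-80\delta_i .
\]
The claim follows because $b_i-b_k\ge2^{-i}\sigma$ and $80\delta_i\le2^{-i-1}\sigma$.

\textbf{Step 4.} Choose $s$ with $z_m[s]=h_m$. By \eqref{loc}, $|s-t_m|<1/4$, so $\tau=t_m+k-s$ lies in $(t_m,t_N)$. Take $j$ with $t_j\le\tau<t_{j+1}$. Then $\tau-t_j\le\delta_k$ and $(U_{\tau-t_m}z_m)[k]=h_m$. Since $\|Az_m\|\le4$, estimate \eqref{free} gives
\[
z_j[k]\ge h_m-\frac{56\,\delta_k}{1-q}\ge b_k+2^{-k}\sigma-56\cdot4^{-k}\sigma^2>b_k .
\]
This contradicts Step 1.
\end{proof}

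We can now prove both sides of the threshold.

\begin{theorem}\label{upper}
Let $H$ and $C$ be arbitrary, assume (A1) and (A3$_\omega$), and let $K$ be as in Lemma \ref{sumsq}. For every $N\ge1$, the run satisfies
\[
\min_{n\le N}E_n\le\max\left\{\frac{K}{\lambda_1\sqrt N},\ \frac1\mu\,\omega\Big(\frac K{\sqrt N}\Big)\right\}.
\]
In particular, Algorithm \ref{alg} stops whenever $\epsilon>\omega(0)/\mu$.
\end{theorem}

\begin{proof}
Put $\delta=K/\sqrt N$ and $E=\min_{n\le N}E_n$, and suppose that the bound fails. Then $\lambda_1>\delta/E$. If $n\le N$ and $\lambda_n>\delta/E$, then $\|z_n-w_n\|>\delta$, and
\[
\lambda_{n+1}\ge\min\left\{\frac{\mu\|z_n-w_n\|}{\omega(\|z_n-w_n\|)},\lambda_n\right\}\ge\min\left\{\frac{\mu\delta}{\omega(\delta)},\lambda_n\right\}>\frac\delta E .
\]
By induction, $\|z_n-w_n\|>\delta$ for all $n\le N$. This contradicts Lemma \ref{sumsq}.
\end{proof}

\begin{theorem}\label{main}
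Let $H$ be separable and infinite dimensional. Let $\mu,\gamma\in(0,1)$, $M,\eta>0$ and $0<\epsilon<\eta/\mu$. Let $\mathbb P$ be any Borel probability measure on the set $H\times(0,\infty)\times\ell^1_+$ of data. Then there are a closed ball $C$ and an operator $F:H\to H$ with the following properties.
\\ \emph{(i)} $F$ is monotone, $C^\infty$ and sequentially weakly continuous, and it satisfies \eqref{van} for $z\in H$ and $w\in C$. The centre of $C$ is the only solution. In particular, (A1), (A2) and (A4) hold.
\\ \emph{(ii)} With probability at least $1-\gamma$, the run stays in $C$ and satisfies
\[
E_n=\|F(z_n)\|>\epsilon\qquad\text{for all }n,
\]
and its weak cluster points form a circle of positive radius that contains no solution and no zero of $F$.

In particular, such a problem exists for every deterministic choice of the data.
\end{theorem}

\begin{proof}
Identify $H$ isometrically with $PW\times\mathbb R^2$. Choose $c>0$ with $\epsilon<cg<\eta/\mu$, and set up the model problem with $\epsilon_0=\epsilon/c$ and $\eta_0=\min\{\eta/c,2\}$. Choose $R\ge151c/M$ so large that the data, transformed as in Remark \ref{scale}, satisfy \eqref{init} on an event $\Omega_1$ of probability at least $1-\gamma/2$. By Lemma \ref{props}, the rescaled problem satisfies (i) for any widths $\rho_k$. It remains to choose the widths so that (ii) holds for the model problem with tolerance $\epsilon_0$.

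\textbf{Choice of the widths.} Suppose that $\rho_1,\dots,\rho_{k-1}$ have been chosen. Let $F_k$ be the operator \eqref{op} that uses \eqref{ramp} for $i<k$ and $\phi_i=\eta_0\mathbf 1_{(b_i,\infty)}$ for $i\ge k$. Let $\Omega_k\subseteq\Omega_1$ be the event that the run for $F_k$ satisfies $(P_1),\dots,(P_k)$. This is a Borel set, because the iterates and stepsizes are Borel functions of the data.

Fix data in $\Omega_k$. By Lemma \ref{jam}, the run for $F_k$ satisfies $(P_1),\dots,(P_{k+1})$, and finitely many steps witness these properties. If $\rho_k$ is small enough, none of the numbers $z_j[k]$, $w_j[k]$ from these steps lies in $(b_k,b_k+\rho_k)$. The run for $F_{k+1}$ then makes the same steps. Thus each point of $\Omega_k$ belongs to $\Omega_{k+1}$ for all sufficiently small $\rho_k$. By dominated convergence, we can fix $\rho_k\in(0,1/k]$ such that
\[
\mathbb P(\Omega_k\setminus\Omega_{k+1})\le2^{-k-1}\gamma .
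\]
This defines $F$. The event $\Omega=\bigcap_k\Omega_k$ has probability at least $1-\gamma$.

\textbf{Nontermination.} Fix data in $\Omega$ and $k\ge1$. In the run for $F_k$, no index $i\ge k$ is active while $t_j\le k-1/2$, by Lemma \ref{track}(ii). The run for $F$ therefore makes the same steps during this period, and it satisfies $(P_k)$. As $k$ is arbitrary, \eqref{total} gives $\sum_n\lambda_n^2\le\sigma^2$. By Lemma \ref{track}, $z_n\in C$ and $E_n=\|F(z_n)\|>\epsilon_0$ for all $n$.

\textbf{Cluster points.} We have $t_n\to\infty$. Otherwise Lemma \ref{track}(i) would make $z_n$ and $w_n$ converge strongly to a common point. With $L>0$ a Lipschitz constant of $F$ near that point, we would have $\lambda_{n+1}\ge\min\{\mu/L,\lambda_n\}$ for large $n$, which contradicts $\lambda_n\to0$.

By \eqref{rec} and $\sum_na_n<\infty$, the sequence $U_{-t_n}z_n$ converges strongly to some $(\bar x,\bar y)$. Since $G$ has no component in $\mathbb R^2$,
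\[
\|\bar y\|\ge\sigma/2-25\sigma^2>0 .
\]
The translates $\bar x(\cdot-t_n)$ tend weakly to zero. Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, every angle is a cluster point of $t_n$ modulo $2\pi$. Hence the weak cluster set of $\{z_n\}$ is $\{(0,y):\|y\|=\|\bar y\|\}$. This circle misses the solution $0$, and $F(0,y)=(0,Jy)\ne0$ on it.
\end{proof}

The failure is caused by the stepsize rule, as the next theorem shows.

\begin{theorem}\label{ls}
On the problem constructed in Theorem \ref{main}, the linesearch method \eqref{tseng}--\eqref{armijo} is well defined and satisfies $\liminf_nE_n=0$, for all $z_1\in H$, $\bar\lambda>0$ and $l,\mu\in(0,1)$.
\end{theorem}

\begin{proof}
By Remark \ref{scale}, we may work with the model problem. Condition \eqref{armijo} holds for all small $\lambda$. For $z_n\in C$, this follows from local Lipschitz continuity. For $z_n\notin C$, it holds because $F$ is bounded on $C$ and $z_n$ has positive distance from $C$.

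Put $v_n=G(w_n)+\nu_n$. Since $C$ is a ball, $\langle\nu_n,w_n\rangle=\frac65\|\nu_n\|$. With \eqref{Gb}, this gives $\|v_n\|\le2\langle v_n,w_n\rangle$. Lemma \ref{basic} with $u=0$ now yields
\[
\|z_{n+1}\|^2\le\|z_n\|^2-(1-\mu^2)\|z_n-w_n\|^2-\lambda_n\|v_n\| .
\]
So $\{z_n\}$ is bounded, and $\sum_n\|z_n-w_n\|^2$ and $\sum_n\lambda_n\|v_n\|$ are finite.

Suppose that $\liminf_nE_n>0$. Then $\sum_n\lambda_n^2<\infty$. Since $z_{n+1}=z_n-\lambda_nAw_n-\lambda_nv_n$, the norms $\|z_{n+1}-U_{\lambda_n}z_n\|$ are summable. Hence $U_{-t_n}z_n$ converges strongly to some $\bar z$.

For large $n$, the trial stepsize $\lambda_n/l$ was rejected. Its trial point $\hat w_n$ satisfies $\|\hat w_n-w_n\|\le\lambda_n\|F(z_n)\|/l$. Therefore
\begin{equation}\label{reject}
\|z_n-\hat w_n\|\to0,\qquad\|F(z_n)-F(\hat w_n)\|>\frac{\mu l}{\lambda_n}\|z_n-\hat w_n\| .
\end{equation}
If $\{t_n\}$ were bounded, then $\{z_n\}$ would converge strongly, and \eqref{reject} would contradict local Lipschitz continuity. Thus $t_n\to\infty$.

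Since $A$ is Lipschitz, \eqref{reject} also shows that $G(z_n)\ne G(\hat w_n)$ for large $n$. So there is a $k_n$ such that the interval between $z_n[k_n]$ and $\hat w_n[k_n]$ meets $[b_{k_n},b_{k_n}+\rho_{k_n}]$. Now $\bar z[k_n-t_n]-z_n[k_n]\to0$, and $\bar z[\cdot]$ vanishes at infinity. Hence $k_n-t_n$ is bounded, $k_n\to\infty$, and
\[
\bar z[k_n-t_n]\to1-3\sigma .
\]
A real analytic function that vanishes at infinity takes a given nonzero value only finitely often. Thus $t_n$ has finitely many cluster points modulo $1$. This is impossible, because $t_n\to\infty$ and $t_{n+1}-t_n\to0$.
\end{proof}

\begin{remark}
The projection is never active along the runs in Theorem \ref{main}(ii). They are therefore also runs for $C=H$, where Tseng's method coincides with Korpelevich's. So the latter can also fail under the rule \eqref{rule}.
\end{remark}

\begin{remark}
Infinite dimension is necessary in Theorem \ref{main}. In finite dimensions, a continuous $F$ is uniformly continuous on a bounded neighbourhood of the ball $C$. If \eqref{van} holds on $H\times C$ for one $\eta$, it then holds for every $\eta>0$ with a suitable $M$, and Theorem \ref{upper} gives termination for every $\epsilon>0$.
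\end{remark}

\section{Worst-Case Examples in Three Dimensions}\label{sec5}

We turn to the case $\omega(0)=0$ and show that the rate in Theorem \ref{upper} cannot be improved. Let $C=H=\mathbb R\times\mathbb R^2$ and
\[
F_f(x,y)=(f(x),Jy),
\]
where $f$ is nondecreasing and $f(0)=0$. Then $F_f$ is monotone and vanishes at the origin. Write $z_n=(x_n,y_n)$ and $Y_n=\|y_n\|$, and let $\bar x_n$ be the first coordinate of $w_n$. With $r(\lambda)=\sqrt{1-\lambda^2+\lambda^4}$, a step of the run reads
\begin{gather*}
\bar x_n=x_n-\lambda_nf(x_n),\qquad x_{n+1}=x_n-\lambda_nf(\bar x_n),\qquad Y_{n+1}=r(\lambda_n)Y_n,\\
\lambda_{n+1}=\min\Big\{\frac{\mu\lambda_n}{\theta_n},\lambda_n+\xi_n\Big\},\qquad
\theta_n^2=\frac{(f(x_n)-f(\bar x_n))^2+\lambda_n^2Y_n^2}{f(x_n)^2+Y_n^2},
\end{gather*}
and $E_n^2=f(x_n)^2+Y_n^2$. For $\alpha\in(0,1/10]$, put $u_0=\mu/\sqrt{1-\mu^2}$ and $u_1=(1+\alpha)u_0$.

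\begin{lemma}\label{pin}
There are $B,\lambda^\circ>0$, depending only on $\mu$ and $\alpha$, with the following property. Let $0<\ell<\lambda_1\le\lambda^\circ$, and let $\{\xi_n\}$ be any nonnegative sequence. Then there are a nondecreasing, piecewise linear, $(B/\ell)$-Lipschitz function $f:\mathbb R\to[0,u_1]$ with $f(0)=0$, and a point $z_1$ with $\|z_1\|\le2$, such that
\[
E_n\ge(1-5\alpha)u_0/\mu\qquad(n\le\alpha/\ell^2).
\]
\end{lemma}

\begin{proof}
We prescribe the values of $f$ along the run and then interpolate. Throughout, $o(1)$ refers to $\lambda_1\to0$ and is uniform in everything except $\mu$ and $\alpha$. Put $Y_1=1$ and
\[
\beta=\frac{u_1}{\mu\sqrt{1+u_1^2}}\in(1,1+\alpha),\qquad\bar\beta=\frac{1+\beta}2 .
\]

\textbf{Step 1: reducing the stepsize.} Prescribe $f(x_n)=u_1$ and $f(\bar x_n)=0$. Then $x_n$ is constant and $\theta_n\ge\mu\beta$, so $\lambda_{n+1}\le\lambda_n/\beta$. It follows that $Y_n=1-o(1)$ and $\lambda_n/\lambda_{n+1}=\beta+o(1)$. End this phase at the first index $k$ with $\lambda_k\le\ell$; then $\lambda_k\ge\ell/2$. These quantities do not depend on $x_1$, and we set
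\[
x_1=\dots=x_k=T:=\bar\beta u_1\lambda_k .
\]
Since $\bar\beta<\beta$, we have $\bar x_n<0$ for $n<k$. With $f(T)=u_1$, we get $\bar x_k=(\bar\beta-1)u_1\lambda_k$.

\textbf{Step 2: an orbit with constant stepsize.} For small $\lambda>0$, let $a=a(\lambda)<1$ be the root near $1$ of $1-a+a^2=r(\lambda)$, and put
\[
u(\lambda)=\sqrt{\frac{\mu^2-\lambda^2}{a^2-\mu^2}},\qquad L=\frac a\lambda .
\]
These functions are continuous, and $a\to1$ and $u(\lambda)\to u_0$ as $\lambda\to0$. Suppose that $\lambda_n=\lambda$, that $Lx_n=u(\lambda)Y_n$, and that $f(x)=Lx$ at $x_n$ and at $\bar x_n=(1-a)x_n$. Then $\theta_n=\mu$, so $\lambda_{n+1}=\lambda$ whatever $\xi_n$ is. Both $x_n$ and $Y_n$ are multiplied by $r(\lambda)$.

\textbf{Step 3: entering this orbit.} Put $v_0=u_1(1-1/\beta)\in(0,\alpha u_0)$, and prescribe $f(\bar x_k)=v$ with $v\in[v_0,0.4u_0]$. Then
\[
\frac\mu{\theta_k}=\frac{u_1}{\beta(u_1-v)}+o(1).
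\]
So $\lambda:=\lambda_{k+1}$ depends continuously on $v$ and satisfies $1-o(1)\le\lambda/\lambda_k\le2$. At $v=v_0$ we have $\lambda/\lambda_k=1+o(1)$.

The orbit of Step 2 requires $x_{k+1}=X:=\lambda u(\lambda)Y_{k+1}/a(\lambda)$. Since $x_{k+1}=T-\lambda_kv$, this is the equation
\[
v+X/\lambda_k=\bar\beta u_1 .
\]
Its right side lies in $(u_1,1.21u_0]$. At $v=v_0$, the left side is $v_0+u_0+o(1)<u_1$. At $v=0.4u_0$, it is at least $1.4u_0-o(1)$. We may therefore fix a solution $v$.

\textbf{Step 4: interpolation.} We have $X\ge0.6u_0\lambda_k$, $\bar x_k\le0.06u_0\lambda_k$ and $(1-a)X=o(\lambda_k)$. Hence the nodes below are in increasing order:
\[
\begin{array}{c|cccccc}
x&0&(1-a)X&\bar x_k&X/2&X&T\\\hline
f(x)&0&L(1-a)X&v&LX/2&LX&u_1
\end{array}
\]
The values also increase, because $LX=u_0+o(1)$. Let $f$ be affine between the nodes and constant on each side of $[0,T]$. The first and fourth pieces have slope $L\le4/\ell$. The other three have length at least a positive multiple of $\ell$ that depends only on $\mu$ and $\alpha$. This gives $B$.

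The function $f$ realizes Steps 1 and 3, and $f(x)=Lx$ on $[0,(1-a)X]\cup[X/2,X]$. For $j\le\alpha/\ell^2$,
\[
r(\lambda)^j\ge1-j\lambda^2\ge1-4\alpha>\tfrac12 ,
\]
so Step 2 applies at each index $k+1+j$. Thus $E_n\ge(1-4\alpha-o(1))\sqrt{1+u_0^2}$ for $n\le\alpha/\ell^2$. Since $\sqrt{1+u_0^2}=u_0/\mu$ and $T=o(1)$, the lemma follows.
\end{proof}

\begin{theorem}\label{rate}
Let $\omega$ be a modulus with $\omega(0)=0$, $\lim_{t\downarrow0}\omega(t)/t=\infty$ and $\inf_{t>0}\omega(t)/t>0$. Fix $\mu,\gamma\in(0,1)$, $\lambda_1>0$ and a nonnegative sequence $\{\xi_n\}$, which need not be summable. There is a constant $c=c(\mu,\gamma)>0$ such that, for all large $N$, some monotone piecewise linear $F$ on $C=\mathbb R^3$ satisfies (A3$_\omega$) and $F(0)=0$, and has a run with $\|z_1\|\le2$ and
\[
\min_{n\le N}E_n\ge\frac{1-\gamma}\mu\,\omega\Big(\frac c{\sqrt N}\Big).
\]
\end{theorem}

\begin{proof}
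Choose $\alpha\in(0,1/10]$ with $(1-\alpha)(1-5\alpha)/(1+\alpha)\ge1-\gamma$, and put
\[
\ell=\sqrt{\alpha/N},\qquad\delta=u_1\ell/B,\qquad\kappa=(1-\alpha)\omega(\delta)/u_1 .
\]
As $N\to\infty$, we have $\kappa\to0$ and $\kappa/\ell\to\infty$. For large $N$, Lemma \ref{pin} therefore applies with initial stepsize $\kappa\lambda_1$ and increments $\kappa\xi_n$. Let $F=\kappa F_f$. By Remark \ref{scale},
\[
E_n\ge\kappa(1-5\alpha)u_0/\mu\ge(1-\gamma)\omega(\delta)/\mu\qquad(n\le N).
\]
If $t=\|z-w\|$, the concavity and monotonicity of $\omega$ give
\[
\|F(z)-F(w)\|\le(1-\alpha)\omega(\delta)\min\{1,t/\delta\}+\kappa t\le(1-\alpha)\omega(t)+\kappa t .
\]
For large $N$, this is at most $\omega(t)$ for all $t$. Take $c=u_1\sqrt\alpha/B$.
\end{proof}

\begin{remark}
Fix $\mu$, $\lambda_1$, summable increments and a modulus as in Theorem \ref{rate}. Consider all problems satisfying (A3$_\omega$), with $z_1$ within distance $2$ of a dual solution. By Theorems \ref{upper} and \ref{rate}, the supremum of $\min_{n\le N}E_n$ over these problems has order $\omega(N^{-1/2})$. For $\omega(t)=t^\nu+t$ with $0<\nu<1$, the worst-case number of iterations thus has order $\epsilon^{-2/\nu}$. If $\omega(ct)/\omega(t)\to1$ as $t\downarrow0$ for every $c>0$, as for logarithmic moduli, the supremum equals $(1+o(1))\,\omega(N^{-1/2})/\mu$.
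\end{remark}

\section{Conclusion}\label{sec6}

For continuous operators with a dual solution, a single inequality \eqref{van} guarantees that the self-adaptive Tseng method meets every tolerance above $\eta/\mu$. In infinite dimensions it guarantees no tolerance below this value, even for smooth monotone operators and randomized data, while the linesearch succeeds on the same examples. For uniformly continuous operators, three-dimensional examples match the rate for all the moduli covered by Theorem \ref{rate}. We have not decided the boundary case $\epsilon=\eta/\mu$. The operators of Theorem \ref{main} do not satisfy the additional condition (A5) of \cite{wly}, so they do not show that uniform continuity is needed in the strong convergence theorem proved under that condition.

\begin{thebibliography}{99}
\bibitem{tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.
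\bibitem{kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747--756.
\bibitem{iusem} A. N. Iusem, An iterative algorithm for the variational inequality problem, Comput. Appl. Math. 13 (1994), 103--114.
\bibitem{thong} D. V. Thong, P. T. Vuong, Modified Tseng's extragradient methods for solving pseudo-monotone variational inequalities, Optimization 68 (2019), 2207--2226.
\bibitem{liuyang} H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020), 491--508.
\bibitem{wly} M. Wang, H. Liu, J. Yang, Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators, arXiv:2506.07349 (2025).
\bibitem{shen} L. Shen, F. K{\i}l{\i}n\c{c}-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662 (2026).
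\bibitem{malitsky} Y. Malitsky, Golden ratio algorithms for variational inequalities, Math. Program. 184 (2020), 383--410.
\bibitem{ou} H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936 (2026).
\bibitem{chu} Z. Chu, H. Liu, Y. Huang, Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities, arXiv:2610.14839 (2026).
\bibitem{vanderbei} R. J. Vanderbei, Uniform continuity is almost Lipschitz continuity, Technical Report SOR-91-11, Princeton University (1991).
\bibitem{wolfe} P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, Math. Programming Stud. 3 (1975), 145--173.
\bibitem{danglan} C. D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015), 277--310.
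\bibitem{yoon} T. Yoon, S. Choudhury, E. Greenberg, N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581 (2026).
\bibitem{zhang} Y. Zhang, Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of H\"older continuous operators, arXiv:2606.22392 (2026).
\bibitem{golowich} N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, Proc. 33rd Conference on Learning Theory (2020).
\bibitem{young} R. M. Young, An Introduction to Nonharmonic Fourier Series, Academic Press, New York (1980).
\end{thebibliography}

\end{document}
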